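# Similarity-Dependent Wall-Clock Bounds for Semi-Asynchronous Federated Learning with a Strongly Convex Global Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—Semi-Asynchronous Federated Learning (Semi-Async FL) lets fast clients proceed while stragglers compute. The convergence theorem of Zhou et al. for similarity-aware aggregation pays for the largest staleness and leaves a residual error. We remove the residual and quantify how much training time similarity saves. Order the clients by response times $T_1\le\dots\le T_M$, and let $\delta_n$ bound the curvature gap between the global loss and the pooled loss of the $n$ fastest clients. We assume exact gradients, known parameters, a $\mu$-strongly convex global loss, and $\delta_0\ge\dots\ge\delta_{M-1}\ge\mu$, $\delta_M=0$. Local losses may be non-convex. Put $T^*=(\sum_n(\delta_{n-1}-\delta_n)T_n^2/\mu)^{1/2}$. If a client can return a batch of gradients within its response time, time $O(T^*\log(1/\epsilon))$ suffices for relative error $\epsilon$. With one gradient per response, the same bound holds up to an additive term independent of $\epsilon$ when the loss differences have Lipschitz Hessians. Without that condition it holds up to a factor $(T_M/T_1)^{o(1)}$. For all such parameters with $\delta_0\ge2\mu$, deterministic methods need time $\Omega(T^*\log(1/\epsilon))$ in high dimension, even with batches and quadratic losses.**

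***Index Terms*—Semi-Asynchronous Federated Learning, Model Staleness, Second-Order Similarity, Wall-Clock Time.**

## I. Introduction

Edge devices differ widely in how quickly they compute and upload. Synchronous FL waits for the slowest device in every round. Semi-Async FL avoids the wait by aggregating updates computed from older models [1], [2], and must then limit the harm done by their staleness.

Zhou et al. [1] argue that the age of an update is a poor measure of this harm and that similarity should guide the server. They propose Similarity-Aware Aggregation (SAA). For $L$-smooth, $\mu$-strongly convex local losses, their Theorem 1 states a bound of the form

$$F(w^k)-F^*\le(1-\theta)^{k/(1+\tau_{\max})}\big(F(w^0)-F^*\big)+\epsilon_{\rm res}.\tag{1}$$

Here $\tau_{\max}$ is the largest staleness, and $\epsilon_{\rm res}$ does not vanish as $k$ grows. When the effective aggregation weights sum to at most one, $\theta\le(\mu/L)^2$. The rate does not improve when clients hold similar data. How much wall-clock time, then, can similarity save?

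We answer this question for similarity of curvature. Let $G_n$ be the pooled loss of the $n$ fastest clients, and let $\nabla(F-G_n)$ be $\delta_n$-Lipschitz. The relevant time scale is

$$T^*=\sqrt{S/\mu},\qquad S=\sum_{n=1}^M(\delta_{n-1}-\delta_n)\,T_n^2 .\tag{2}$$

Each response time is thus charged only for the curvature that faster clients cannot supply. Our results assume exact gradients, a $\mu$-strongly convex global loss, and known parameters with $\delta_0\ge\dots\ge\delta_{M-1}\ge\mu$. The contributions are as follows.

- We replace SAA by Tiered Forecast Aggregation (TFA). It has no residual error and needs neither convex local losses nor a bound on local gradients. With batched responses, it takes time $O(T^*\log(1/\epsilon))$.
- With one gradient per response, as in [1], TFA keeps this leading term if the loss differences have Lipschitz Hessians. Without that condition, a nested variant loses a factor $O_\eta((T_M/T_1)^\eta)$ for any $\eta>0$.
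- We prove the lower bound $\Omega(T^*\log(1/\epsilon))$ for deterministic methods in high dimension. It holds for all response times and all such profiles with $\delta_0\ge2\mu$.
- Under the usual $\delta$-similarity condition, these bounds charge the term $\sqrt{\delta/\mu}$ at the root-mean-square response time. The best earlier guarantee we know charges it at the slowest response time.

## II. Related Work

**Similarity in Federated Learning.** Similarity of Hessians is exploited by DANE [3], and its synchronous limits were established in [4]. The closest result is due to Kovalev et al. [5], who build on gradient sliding [6]. For a strongly convex sum of an $L_p$-smooth term and a convex $L_q$-smooth term, they use $O(\sqrt{L_p/\mu}\log(1/\epsilon))$ gradients of the first and $O(\sqrt{L_q/\mu}\log(1/\epsilon))$ of the second. Applied to $F=(F-G_n)+G_n$ with $G_n$ convex, this takes time

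$$O\Big(\big(T_n\sqrt{\delta_0/\mu}+T_M\sqrt{\delta_n/\mu}\big)\log(1/\epsilon)\Big).\tag{3}$$

This bound distinguishes only two speeds. For general heterogeneous losses, the deterministic part of the optimal time is $T_M\sqrt{L/\mu}$ up to logarithms [7], which corresponds to a flat profile in (2). Tyurin [7] shows that similarity cannot improve the part caused by gradient noise at high accuracy. We study the deterministic part.

**Staleness in Aggregation.** Incremental aggregated gradient methods converge without a residual, with complexity linear in $L/\mu$ and in the largest delay [8], [9]. For a single loss with one fixed delay $\tau$, the lower bound is $\Omega(\tau\sqrt{L/\mu}\log(1/\epsilon))$ [10]. DREAM [11] attains it without idling, up to logarithms and for large condition numbers. These guarantees do not use similarity.

**Techniques Used Here.** Several ingredients come from earlier work.

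- Extrapolating the query point across a delay is the momentum compensation of [12].
- Acceleration through averaged iterates and gradient hints follows [13], [14], and hints are combined with delay in [15].
- Mixing proximal terms from several time scales appears in the primal-dual method of Zhang and Jaillet [16].
- Our nested variant applies the Monteiro–Svaiter step [17], as used in [5], recursively. Recursive sliding for convex components appears in [18].
- The lower bound superposes shifted copies of Nesterov's quadratic [19] and uses a resisting oracle [20].

## III. Preliminary Case Studies and Motivation

### A. Reweighting Leaves a Bias

The residual in (1) cannot be removed by a sharper analysis of SAA. In fact, the stated bound fails.

Take $F_1(w)=\frac12(w-1)^2$ and $F_2(w)=\frac12(w-3)^2$ with equal weights, and start at the optimum $w^0=2$. Let the clients upload alternately, with buffer size one, global learning rate one, and a small constant local learning rate. All models are positive scalars, so every cosine similarity and every SAA weight equals one. Each upload overwrites the global model and is sent back to the same client.

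The odd and even iterates therefore tend to $1$ and $3$, and $F(w^k)-F^*\to\frac12$. The residual stated in [1] tends to zero with the local learning rate. The proof there uses $\sum p_m\nabla F_m(w^*)=0$ over a single buffer, which need not hold. We therefore change the aggregation rule.

### B. Two Speeds Are Not Enough

Let $T_n=2^{n-1}$, and let $\delta_n=4^{-n}\kappa\mu$ for $n<M$, where $\kappa\ge4^{M-1}$. For every split $1\le n<M$, the time scale in (3) is
$$(2^{n-1}+2^{M-1-n})\sqrt\kappa\ge2^{M/2}\sqrt\kappa.$$
In contrast, $T^*=\Theta(\sqrt{M\kappa})$. To reach it, the server must use every speed without losing a constant factor for each one.

## IV. System Model

### A. Model Training

The server minimizes $F=\sum_{m=1}^Mp_mF_m$ on $\mathbb R^d$, where the $F_m$ are differentiable, $p_m>0$ and $\sum_mp_m=1$. Write $w^*$ for the minimizer and $F^*=F(w^*)$. The pooled losses are

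$$G_0=0,\qquad G_n=\frac1{P_n}\sum_{m\le n}p_mF_m,\qquad P_n=\sum_{m\le n}p_m .$$

Thus $G_M=F$. The *dissimilarity profile* $(\delta_n)$ bounds the Lipschitz constants of $\nabla(F-G_n)$. In particular, $F$ is $\delta_0$-smooth.

### B. Computation and Communication

Client $m$ handles one job at a time and finishes it, upload included, within time $T_m$. We order the clients so that $0<T_1\le\dots\le T_M$. As in [1], server computation and the downlink take no time. There are two kinds of job.

- A *plain job* returns $\nabla F_m$ at one point chosen by the server. This is equivalent to the one-step local update analyzed in [1].
- A *batch job* returns $\nabla F_m$ at each point of a list chosen by the server. This models responses dominated by latency.

### C. Problem Formulation

Given $w^0$ and a bound $\Delta\ge F(w^0)-F^*$, the server must find $w$ with $F(w)-F^*\le\epsilon$ in the least wall-clock time. It knows $\mu$ and the numbers $p_m,T_m,\delta_n$.

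## V. Semi-Async FL with TFA Strategy

### A. Similarity-based Tiers

Let $J=\lceil\log_2(T_M/T_1)\rceil$. For $0\le j\le J$, put $D_j=2^j$ and let $n_j$ count the clients with $T_m\le D_jT_1$. With $n_{-1}=0$, define

$$h_j=G_{n_j}-G_{n_{j-1}},\qquad \ell_j=2\delta_{n_{j-1}},\qquad \Lambda=\sum_{j=0}^J\ell_jD_j^2 .\tag{4}$$

Then $F=\sum_jh_j$. The gradient $\nabla h_j$ is $\ell_j$-Lipschitz and involves only clients with $T_m\le D_jT_1$. The functions $h_j$ need not be convex, even when all local losses are.

### B. Forecast-based Aggregation

Training runs in stages. A stage starts from a model $w$ with $F(w)-F^*\le\Delta$. Let $R=\sqrt{2\Delta/\mu}$ and let $\mathcal B$ be the closed ball of radius $R$ around $w$, so that $w^*\in\mathcal B$. Set

$$\gamma=\sqrt{\frac{\mu}{50(\Lambda+HRD_J^2)}},\qquad\beta_j=e^{\gamma D_j}-1,\qquad c_j=20\ell_j\beta_j.\tag{5}$$

For plain jobs, $H$ is the constant of Assumption 3 below. For batch jobs, set $H=0$. Let $K$ be the least multiple of $D_J$ with $e^{\gamma K}\ge12$.

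Time is divided into *ticks* of length $6T_1$. Put $A_k=e^{\gamma k}$ and $a_k=A_k-A_{k-1}$. The server keeps an auxiliary model $x_k$ and a global model $y_k$, with $x_k=y_k=w$ for $k\le0$ and

$$A_ky_k=A_{k-1}y_{k-1}+a_kx_k .\tag{6}$$

*Window* $b$ of tier $j$ consists of the ticks $(b-1)D_j<k\le bD_j$. A bar denotes the mean over a window with weights $a_k$, as in $\bar x_{j,b}$.

**Forecast.** For $k$ in window $b\ge1$, let $s=(b-2)D_j$ and predict $y_k$ by

$$q_{j,k}=\frac{A_s}{A_k}y_s+\Big(1-\frac{A_s}{A_k}\Big)\bar x_{j,b-2}.\tag{7}$$

These points are known when window $b-1$ opens, so the gradients $\nabla h_j(q_{j,k})$ can be computed during that window.

**Audit.** Let $e_{j,k}=\nabla h_j(y_k)-\nabla h_j(q_{j,k})$. Its mean $\bar e_{j,b}$ is computed during window $b+1$ and used in window $b+2$. Put $\bar e_{j,b}=0$ for $b\le0$.

**Update.** At the start of tick $k\ge1$, with $b_j=\lceil k/D_j\rceil$, the server computes

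$$v_k=\sum_j\Big(\nabla h_j(q_{j,k})+\frac{\bar e_{j,b_j-2}}{(1+\beta_j)^2}\Big),\qquad
x_k=\Pi_{\mathcal B}\bigg(\frac{\mu e^{-\gamma}y_{k-1}+\sum_jc_j\bar x_{j,b_j-1}-v_k}{\mu e^{-\gamma}+\sum_jc_j}\bigg),\tag{8}$$

where $\Pi_{\mathcal B}$ is the projection onto $\mathcal B$.

With batch jobs, each window of tier $j$ needs one job of at most $2D_j$ points from each client involved. With plain jobs, the server makes two substitutions:

- The points (7) of a window lie on a segment. It queries the two endpoints and interpolates the gradients linearly.
- It replaces the mean of $\nabla h_j(y_k)$ by $\nabla h_j(\bar y_{j,b})$.

Each window then needs three plain jobs from each client involved.

### C. Semi-Async FL with TFA Strategy

**Algorithm 1** TFA – Server

**Input:** $w=w^0$, $\Delta$, $\epsilon$. While $\Delta>\epsilon$, run one stage:

1. Compute $R$, $\mathcal B$, $K$ and the parameters (5).
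2. For ticks $k=1-D_J,\dots,K$:
   - If window $b$ of tier $j$ opens, request the forecast for window $b+1$ (if $b\ge0$) and the audit of window $b-1$ (if $b\ge2$).
   - If $k\ge1$, update $x_k$ by (8) and $y_k$ by (6).
3. Set $w\leftarrow y_K$ and $\Delta\leftarrow\Delta/4$.

**Algorithm 2** TFA – Client $m$

Let $i$ be the least tier with $T_m\le D_iT_1$. Number the windows of tier $i$ as $u=1,2,\dots$ from the start of the stage. In the $u$-th window:

1. Serve the requests of tier $i$.
2. If $2^\nu$ is the largest power of two dividing $u$, serve the requests of tier $i+1+\nu$, if there are any.

A window of tier $i$ lasts at least $6T_m$, so the at most six jobs fit. Each window of a tier $j>i$ contains exactly one $u$ with $\nu=j-i-1$. Hence every request is answered within the window in which it is made.

### D. Convergence Analysis

**Assumption 1** (*Global convexity*). $F$ is $\mu$-strongly convex, with $\mu>0$.

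**Assumption 2** (*Dissimilarity profile*). $\nabla(F-G_n)$ is $\delta_n$-Lipschitz for $0\le n\le M$, where $\delta_0\ge\dots\ge\delta_{M-1}\ge\mu$ and $\delta_M=0$.

**Assumption 3** (*Smooth differences, used only where stated*). For $1\le n<M$, the function $F-G_n$ has an $H$-Lipschitz Hessian, and $H$ is known.

Assumption 3 holds with $H=0$ when the local losses differ by quadratics. Assumption 2 and (2) give

$$\delta_nT_{n+1}^2\le S\quad(0\le n<M),\qquad T_M\le T^*.\tag{9}$$

**Theorem 1.** Let Assumptions 1 and 2 hold, let $0<\epsilon\le\Delta/4$, and put $R_0=\sqrt{2\Delta/\mu}$. A model with $F(w)-F^*\le\epsilon$ is obtained within the following wall-clock times, where $C$ is an absolute constant.

**(a)** With batch jobs of at most $4T_M/T_1$ points, TFA takes at most
$$C\,T^*\ln(\Delta/\epsilon).$$

**(b)** With plain jobs and Assumption 3, TFA takes at most
$$C\,T^*\ln(\Delta/\epsilon)+C\,T_M\sqrt{HR_0/\mu}.$$

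**(c)** With plain jobs and without Assumption 3, for every $\eta>0$, the nested variant in Appendix B takes at most
$$C_\eta\,(T_M/T_1)^\eta\,T^*\ln(\Delta/\epsilon),$$
where $C_\eta$ depends only on $\eta$.

**Theorem 2.** Fix any weights, any response times, and any profile as in Assumption 2 with $\delta_0\ge2\mu$. Fix also $\Delta>0$, a time $t\ge0$, and any finite limit on the batch size. Suppose that each job of client $m$ takes exactly $T_m$, and that $d$ is sufficiently large.

For every deterministic server there are $\mu$-strongly convex quadratic local losses, satisfying Assumptions 1–3 with $H=0$ and $F(w^0)-F^*=\Delta$, such that its output $w$ at time $t$ obeys

$$F(w)-F^*\ge\tfrac14e^{-12t/T^*}\Delta .$$

The proofs are in the Appendix. Together with (9), the two theorems give the following.

**Corollary 1.** Let Assumptions 1 and 2 hold with $\delta_0\ge2\mu$, and let $\epsilon\le\Delta/16$. The optimal deterministic wall-clock time, in the worst case over losses and dimensions, is $\Theta(T^*\ln(\Delta/\epsilon))$ for batch jobs. The same holds for plain jobs under Assumption 3 whenever $\ln(\Delta/\epsilon)\ge\sqrt{HR_0/\mu}$, and in particular when $H=0$.

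**Corollary 2.** Let $F$ be $L$-smooth and $\mu$-strongly convex, and let each $\nabla(F_m-F)$ be $\delta$-Lipschitz. Put $T_{\rm rms}=(\sum_mp_mT_m^2)^{1/2}$. Then Theorem 1 holds with $T^*$ replaced by

$$T_1\sqrt{L/\mu}+T_{\rm rms}\sqrt{\delta/\mu}+T_M.\tag{10}$$

Suppose also that $L\ge2\mu$, $\delta\le L$ and $\epsilon\le\Delta/16$. Then deterministic methods in high dimension need time $\Omega\big((T_1\sqrt{L/\mu}+T_{\rm rms}\sqrt{\delta/\mu})\ln(\Delta/\epsilon)\big)$, even if every $F_m$ is an $L$-smooth, $\mu$-strongly convex quadratic.

The loss assumptions of [1] imply the hypotheses of (10) with $\delta\le L$. Theorem 1(c) therefore applies to every problem considered there.

### E. Complexity Analysis

With plain jobs, TFA stores $O(J+1)$ vectors, since each upload is added to a running sum and then discarded. It needs $O((J+1)d)$ operations per tick and $O(d)$ per upload. No per-client cache of gradients or stale models is required.

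## VI. Performance Evaluation

Our comparison is analytical. We ran no experiments and did not optimize the constants. Table I lists the coefficient of $\ln(\Delta/\epsilon)$, up to constant factors.

| Method | General profile | Example of Section III-B |
|---|---|---|
| Synchronous acceleration [19] | $T_M\sqrt{\delta_0/\mu}$ | $2^M\sqrt\kappa$ |
| Sliding [5], best split, $G_n$ convex | $\min_n\big(T_n\sqrt{\delta_0/\mu}+T_M\sqrt{\delta_n/\mu}\big)$ | $2^{M/2}\sqrt\kappa$ |
| Theorem 1(c) | $C_\eta(T_M/T_1)^\eta T^*$ | $C_\eta2^{\eta M}\sqrt{M\kappa}$ |
| Theorem 1(a), and leading term of 1(b) | $T^*$ | $\sqrt{M\kappa}$ |
| Lower bound, Theorem 2 | $T^*$ | $\sqrt{M\kappa}$ |

TABLE I: Wall-clock guarantees

## VII. Conclusion

For a strongly convex global loss and exact gradients, the time scale (2) measures the joint effect of response times and similarity. It is optimal among deterministic methods in the cases of Corollary 1.

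For plain jobs without Lipschitz Hessians, a factor $(T_M/T_1)^{o(1)}$ separates our bounds, and we do not know whether it is necessary. The lower bound does not cover randomized servers or jobs with several adaptive local steps.

## Appendix

### A. Proof of Theorem 1(a) and (b)

We first record some bounds on the parameters. If $n>n_{j-1}$, then $D_j\le2T_n/T_1$. Hence

$$\Lambda=2\sum_n(\delta_{n-1}-\delta_n)\sum_{j:\,n_{j-1}<n}4^j\le\frac{32}{3}\frac{S}{T_1^2}.\tag{11}$$

Since $n_{J-1}<M$, we have $\Lambda\ge2\mu D_J^2$, and so $\gamma D_J\le1/10$. Therefore

$$\beta_j\le1.1\,\gamma D_j\le0.11,\qquad\sum_jc_j\beta_j\le24.2\,\gamma^2\Lambda\le\mu/2.\tag{12}$$

**LEMMA 1:** Suppose that a stage uses $v_k+\xi_k$ in place of $v_k$ in (8), where $\|\xi_k\|\le\mu R/4$. Then $F(y_K)-F^*\le\Delta/4$.

*Proof.* Translate so that $w^*=0$, and write $\Delta_k=F(y_k)-F^*$. Apply convexity between $y_k$ and $y_{k-1}$ with weight $A_{k-1}$, and strong convexity between $y_k$ and $0$ with weight $a_k$. By (6),

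$$A_k\Delta_k-A_{k-1}\Delta_{k-1}\le a_k\Big(\langle\nabla F(y_k),x_k\rangle-\frac\mu2\|y_k\|^2\Big).\tag{13}$$

We have $x_k-y_k=e^{-\gamma}(x_k-y_{k-1})$ and $0\in\mathcal B$. The projection in (8) thus gives

$$\Big\langle v_k+\xi_k+\mu(x_k-y_k)+\sum_jc_j(x_k-\bar x_{j,b_j-1}),\,x_k\Big\rangle\le0 .$$

We combine this with three facts:

$$\nabla F(y_k)=v_k+\sum_j\Big(e_{j,k}-\frac{\bar e_{j,b_j-2}}{(1+\beta_j)^2}\Big),$$

$$-\mu\langle x_k-y_k,x_k\rangle-\frac\mu2\|y_k\|^2\le-\frac\mu2\|x_k\|^2,$$

$$-\langle\xi_k,x_k\rangle\le\frac\mu4\|x_k\|^2+\frac{\|\xi_k\|^2}{\mu}\le\frac\mu4\|x_k\|^2+\frac\Delta8 .$$

Put $Z=\sum_{k=1}^Ka_k\|x_k\|^2$. Summing (13) gives

$$A_K\Delta_K\le\Delta+\frac{A_K\Delta}{8}-\frac\mu4Z+\sum_j(U_j+E_j),\tag{14}$$

where

$$U_j=-c_j\sum_{k=1}^Ka_k\langle x_k-\bar x_{j,b_j-1},x_k\rangle,\qquad
E_j=\sum_{k=1}^Ka_k\Big\langle e_{j,k}-\frac{\bar e_{j,b_j-2}}{(1+\beta_j)^2},x_k\Big\rangle .$$

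Fix a tier and drop the index $j$. It has windows $b=1,\dots,N$, where $N=K/D$. Let $\alpha_b$ be the total weight of window $b$. Then $\alpha_b=\beta A_{(b-1)D}$, so $\alpha_1=\beta$ and $\alpha_{b+1}=(1+\beta)\alpha_b$. Let $X_b$ and $\sigma_b^2$ be the means over window $b$ of $\|x_k\|^2$ and $\|x_k-\bar x_{b-1}\|^2$, respectively. Note that $\sigma_0=0$.

*The proximal term.* Since $\bar x_0=w$ and $\|\bar x_b\|^2\le X_b$,

$$U=\frac c2\sum_{b=1}^N\alpha_b\big(\|\bar x_{b-1}\|^2-X_b-\sigma_b^2\big)\le\frac{c\beta}2\big(\|w\|^2+Z\big)-\frac c2\,\Omega,\tag{15}$$

where $\Omega=\alpha_NX_N+\sum_{b=1}^N\alpha_b\sigma_b^2$.

*The forecast error.* For the analysis only, set $\bar x_{N+1}=\bar x_{N+2}=0$, $\sigma_{N+1}=\|\bar x_N\|$ and $\sigma_{N+2}=0$. Then $\|\bar x_b-\bar x_{b-1}\|\le\sigma_b$ for $0\le b\le N+2$. Since $\alpha_b/(1+\beta)^2=\alpha_{b-2}$, shifting the audit terms back by two windows gives

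$$E=\sum_{b=1}^N\ \sum_{k\text{ in window }b}a_k\langle e_k,\,x_k-\bar x_{b+2}\rangle .$$

A mean minimizes mean squared distance, so the mean of $\|x_k-\bar x_b\|$ over window $b$ is at most $\sigma_b$. Hence the mean of $\|x_k-\bar x_{b+2}\|$ is at most $\sigma_b+\sigma_{b+1}+\sigma_{b+2}$.

For $k$ in window $b$, equations (6) and (7) give

$$A_k(y_k-q_k)=\sum_{(b-2)D<i\le k}a_i(x_i-\bar x_{b-2}).$$

The right side has norm at most $\alpha_{b-1}\sigma_{b-1}+\alpha_b(\sigma_b+\sigma_{b-1})$. As $\alpha_{b-1}\le\alpha_b\le\beta A_k$, we get $\|e_k\|\le\ell\beta(2\sigma_{b-1}+\sigma_b)$. Therefore

$$\begin{aligned}
E&\le\ell\beta\sum_{b=1}^N\alpha_b(2\sigma_{b-1}+\sigma_b)(\sigma_b+\sigma_{b+1}+\sigma_{b+2})\\
&\le\frac32\ell\beta\sum_{b=1}^N\alpha_b\big(2\sigma_{b-1}^2+2\sigma_b^2+\sigma_{b+1}^2+\sigma_{b+2}^2\big)\\
&\le(9+3\beta)\,\ell\beta\,\Omega\le\frac c2\,\Omega .
\end{aligned}\tag{16}$$

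To obtain the last line, collect terms in the preceding sum. For $1\le b\le N$, the coefficient of $\sigma_b^2$ is at most $(6+2\beta)\alpha_b$. The coefficient of $\sigma_{N+1}^2\le X_N$ is at most $2\alpha_N$.

By (12), (15) and (16), $\sum_j(U_j+E_j)\le\frac\mu4(\|w\|^2+Z)$. Strong convexity gives $\frac\mu4\|w\|^2\le\Delta/2$. Hence (14) yields
$$\Delta_K\le\frac{3\Delta}{2A_K}+\frac\Delta8\le\frac\Delta4.\qquad∎$$

With batch jobs $\xi_k=0$. The next lemma handles plain jobs.

**LEMMA 2:** Under Assumption 3, the two substitutions of Section V-B change $v_k$ by at most $\mu R/4$.

*Proof.* Tier $0$ has windows of one tick, so its substitutions are exact. For $j\ge1$, the Hessian of $h_j$ is $2H$-Lipschitz. Take any weighted family of points $z$ with mean $\bar z$, and any point $z_0$. Taylor expansion at $\bar z$ gives

$$\big\|\operatorname{mean}\nabla h_j(z)-\nabla h_j(\bar z)\big\|\le H\operatorname{mean}\|z-\bar z\|^2\le H\operatorname{mean}\|z-z_0\|^2.\tag{17}$$

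All $x_k$ and $y_k$ lie in $\mathcal B$. By (7), each forecast segment has length at most $2R\beta_j$. Apply (17) to its two endpoints, with $z_0$ the midpoint. This shows that each interpolation error is at most $HR^2\beta_j^2$.

By (6), the points $y_k$ of window $b$ lie within $2R\beta_j$ of $y_{(b-1)D_j}$. So the second substitution has error at most $4HR^2\beta_j^2$.

Tier $j$ contributes one interpolation error to $v_k$ through the forecast. Through the audit, it contributes a mean of interpolation errors and one error of the second kind. Thus

$$\|\xi_k\|\le6HR^2\sum_j\beta_j^2\le10HR^2\gamma^2D_J^2\le\mu R/5.\qquad∎$$

By the two lemmas, $\lceil\log_4(\Delta/\epsilon)\rceil$ stages suffice. Using (11) and $D_JT_1\le2T_M$, a stage lasts

$$6T_1(K+D_J)\le17T_1/\gamma\le400\,T^*+250\,T_M\sqrt{HR/\mu}.$$

The radius $R$ halves after each stage, so the second terms form a geometric series. This proves (a) and (b). ∎

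### B. Proof of Theorem 1(c)

A *$\lambda$-step* for a differentiable function $\Phi$ at $q$ is a pair $(y,g)$ with $g=\nabla\Phi(y)$ and $\|g+\lambda(y-q)\|\le\lambda\|y-q\|$. Equivalently,

$$\langle g,y-q\rangle\le-\|g\|^2/(2\lambda).\tag{18}$$

The next lemma is a strongly convex form of the scheme in [17]. We include its proof for completeness.

**LEMMA 3:** Let $\Phi$ be $\mu'$-strongly convex with minimizer $z^*$. Let $\lambda\ge\mu'$ and $\theta=\sqrt{\mu'/\lambda}$. Given $(x,y)$, take a $\lambda$-step $(y^+,g)$ at $q=(y+\theta x)/(1+\theta)$, and set
$$x^+=\frac{x+\theta y^+-\theta g/\mu'}{1+\theta}.$$
Then $V=\Phi(y)-\Phi(z^*)+\frac{\mu'}2\|x-z^*\|^2$ satisfies

$$(1+\theta)V^+\le V-\frac{\theta}{2\lambda}\|g\|^2.\tag{19}$$

Moreover, from any point $u$, a total of $O(\theta^{-1}\ln(2/\theta))$ such steps produce $y$ with $\|\nabla\Phi(y)\|\le\frac{\mu'}2\|u-z^*\|$.

*Proof.* Take $z^*=0$ and $\Phi(0)=0$. Convexity and strong convexity give

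$$(1+\theta)\Phi(y^+)-\Phi(y)\le(1+\theta)\langle g,y^+-q\rangle+\theta\langle g,x\rangle-\frac{\theta\mu'}2\|y^+\|^2.$$

The point $x^+$ minimizes $\theta\langle g,z\rangle+\frac{\theta\mu'}2\|z-y^+\|^2+\frac{\mu'}2\|z-x\|^2$. Comparing with $z=0$ gives

$$\frac{(1+\theta)\mu'}2\|x^+\|^2\le\frac{\theta\mu'}2\|y^+\|^2+\frac{\mu'}2\|x\|^2-\theta\langle g,x^+\rangle-\frac{\mu'}2\|x^+-x\|^2 .$$

Add the two inequalities. Then (19) follows from (18) and the bound $\theta\langle g,x-x^+\rangle-\frac{\mu'}2\|x^+-x\|^2\le\|g\|^2/(2\lambda)$.

For the last claim, start with $x=u$ and with $y$ taken from a $\lambda$-step at $u$. By (18),
$$\Phi(y)\le\langle g,y-u\rangle+\langle g,u\rangle\le\frac\lambda2\|u\|^2,$$
so $V\le\lambda\|u\|^2$. By (19), iteration $n+1$ has $\|g\|^2\le2\lambda^2\theta^{-1}(1+\theta)^{-n}\|u\|^2$. It suffices to take $(1+\theta)^n\ge8\theta^{-5}$. ∎

*The nested variant.* Fix $B\ge2$ and put $t_i=B^iT_1$. Let $I\ge0$ be the least index with $t_I\ge T_M$. Let $\tilde G_i$ be the pooled loss of the clients with $T_m\le t_i$, and let $\tilde G_{-1}=0$. Put $\lambda_i=8B^2S/t_i^2$. By (9), for $0\le i\le I$, the function $\tilde h_i=\tilde G_i-\tilde G_{i-1}$ has a $(\lambda_i/4)$-Lipschitz gradient.

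Consider any convex $\Phi=\tilde G_i+Q$, where $Q$ is a quadratic known to the server. We compute a $\lambda_i$-step for $\Phi$ at $q$ by recursion on $i$.

1. Obtain $\nabla\tilde h_i(q)$ in time $t_i$, and form
$$\Phi'(z)=\tilde G_{i-1}(z)+Q(z)+\langle\nabla\tilde h_i(q),z\rangle+\frac{\lambda_i}2\|z-q\|^2 .$$
Since $\tilde G_{i-1}+Q=\Phi-\tilde h_i$, this function is $\frac34\lambda_i$-strongly convex. Call its minimizer $z^*$.
2. Find $y$ with $\|\nabla\Phi'(y)\|\le\frac38\lambda_i\|q-z^*\|$. If $i=0$, then $\Phi'$ is known and we take $y=z^*$. Otherwise apply Lemma 3 from $u=q$ with $\lambda_{i-1}$-steps. As $\lambda_{i-1}=B^2\lambda_i$, this needs at most $N_B=O(B\ln B)$ steps. We may assume $N_B\ge2B$.
3. Obtain $g=\nabla\Phi(y)$ in time $t_i$.

Strong convexity gives $\|y-z^*\|\le\frac12\|q-z^*\|$, and hence $\|q-z^*\|\le2\|y-q\|$. Therefore

$$\|g+\lambda_i(y-q)\|\le\|\nabla\Phi'(y)\|+\|\nabla\tilde h_i(y)-\nabla\tilde h_i(q)\|\le\Big(\frac34+\frac14\Big)\lambda_i\|y-q\|,$$

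so $(y,g)$ is a $\lambda_i$-step. Its duration $W_i$ satisfies $W_0\le2T_1$ and $W_i\le2t_i+N_BW_{i-1}$. Thus $W_I\le4T_1N_B^I$.

Finally, run the iteration of Lemma 3 on $F=\tilde G_I$ from $x=y=w^0$, where $V\le2\Delta$. We have $\lambda_I\ge\mu$, by (9) and $t_I\le BT_M$. By (19), $O\big((BT^*/t_I)\ln(\Delta/\epsilon)\big)$ iterations suffice. The total time is

$$O\big(B\,(N_B/B)^I\,T^*\ln(\Delta/\epsilon)\big).$$

Choose $B=B(\eta)$ so large that $N_B/B\le B^\eta$, and use $B^I\le BT_M/T_1$. ∎

### C. Proof of Theorem 2

*Chains.* Translate so that $w^0=0$. Put $\tau_n=\lfloor T_n/T_1\rfloor\ge T_n/(2T_1)$ and $\omega_n=(\delta_{n-1}-\delta_n)/2$. Define $\nu>0$ by

$$\sum_n\omega_n\sinh^2(\nu\tau_n/2)=\mu,\tag{20}$$

and let $\rho=e^{-\nu}$. Since $\sinh u\ge u$ for $u\ge0$, we have $\nu\le\sqrt{32}\,T_1/T^*$.

Let $k=\lfloor t/T_1\rfloor$, and choose $N\ge2\tau_M$ with $\rho^{2N}\le\frac12\rho^{2k}$. Index the coordinates of $\mathbb R^N$ from $0$. For an integer shift $1\le\tau\le\tau_M$, put $r=\rho^\tau$ and

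$$\psi_\tau(z)=\frac18\sum_{i<N-\tau}(z_i-z_{i+\tau})^2+\frac{1-r}8\sum_{i\ge N-\tau}z_i^2-\frac{1-r}{4r}\sum_{i<\tau}\rho^iz_i .$$

This function has three properties.

1. It is convex and $1$-smooth, because its Hessian is positive semidefinite with absolute row sums at most one.
2. If $z$ is supported on $\{i<s\}$ for some $s\ge0$, then $\nabla\psi_\tau(z)$ is supported on $\{i<s+\tau\}$.
3. At $z^*=(\rho^i)_{i<N}$, direct computation on the first $\tau$, the middle and the last $\tau$ coordinates gives
$$\nabla\psi_\tau(z^*)=-\frac{(1-r)^2}{4r}z^*=-\sinh^2(\nu\tau/2)\,z^*.$$

*Losses.* Let $U\in\mathbb R^{d\times N}$ have orthonormal columns $u_0,\dots,u_{N-1}$, to be chosen below. Write $f_n(w)=\omega_n\psi_{\tau_n}(U^\top w)$ and set

$$F_n=\frac\mu2\|\cdot\|^2+\sum_{i<n}f_i+\frac{P_n}{p_n}f_n .$$

Each $F_n$ is a $\mu$-strongly convex quadratic. Induction on $n$ gives $G_n=\frac\mu2\|\cdot\|^2+\sum_{i\le n}f_i$ for $n\ge1$. Hence $F-G_n$ is $(\delta_n/2)$-smooth for $n\ge1$, and $F$ has smoothness at most $\mu+\delta_0/2\le\delta_0$. So Assumptions 1–3 hold with $H=0$.

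By property 3 and (20), $w^*=Uz^*$. Put $X=1/(1-\rho^2)$ and $r_n=\rho^{\tau_n}$. A convex quadratic with linear part $-\langle b,w\rangle$ satisfies $F(0)-F^*=\frac12\langle b,w^*\rangle$. Therefore

$$F(0)-F^*=\frac X2\sum_n\omega_n\frac{(1-r_n)^2}{4r_n}(1+r_n)\le\mu X .\tag{21}$$

Multiplying all linear terms by a common factor scales $w^*$ by that factor and the initial gap by its square. The factor can be chosen, independently of $U$, to make this gap $\Delta$. It cancels in the ratio below, so we omit it.

*Hiding the directions.* For $i<k$, choose $u_i$ at time $(i+1)T_1$, before delivering any reply due at that moment. Take it orthogonal to the earlier columns and to all points sent before that time. At time $t$, choose the remaining columns orthogonal to the earlier ones, to all points sent, and to the output $w$. The number of points is bounded in terms of $M$, $t/T_1$ and the batch limit, so these choices are possible for large $d$.

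For a point $y$ sent at time $s$, the vector $U^\top y$ is then supported on $\{i<\lfloor s/T_1\rfloor\}$. The loss $F_n$ involves only shifts of size at most $\tau_n$. By property 2, the reply $\nabla F_n(y)$ depends only on $y$ and on columns with index below

$$\lfloor s/T_1\rfloor+\tau_n\le\lfloor(s+T_n)/T_1\rfloor .$$

These columns have been chosen by the time the reply is due. The whole run is therefore consistent with the final $U$.

The output is orthogonal to $u_k,\dots,u_{N-1}$. By strong convexity and (21),

$$F(w)-F^*\ge\frac\mu2\sum_{k\le i<N}\rho^{2i}\ge\frac{\mu X}4\rho^{2k}\ge\frac14e^{-12t/T^*}\big(F(0)-F^*\big).\qquad∎$$

### D. Proof of Corollary 2

For $1\le n<M$, we have $F-G_n=(1-P_n)(G_n^c-G_n)$, where $G_n^c$ pools the remaining clients. Its gradient is $2\delta(1-P_n)$-Lipschitz. Assumption 2 therefore holds with

$$\delta_0=L+\mu+2\delta,\qquad\delta_n=\mu+2\delta(1-P_n)\quad(1\le n<M).$$

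For this profile $S=LT_1^2+2\delta T_{\rm rms}^2+\mu T_M^2$, which gives (10).

For the lower bound, repeat Appendix C with

$$F_m(w)=\frac\mu2\|w\|^2+\frac L4\psi_1(U^\top w)+\frac\delta4\psi_{\tau_m}(U^\top w).$$

These losses are $L$-smooth and $\mu$-strongly convex, and each $\nabla(F_m-F)$ is $\delta$-Lipschitz. Equation (20) becomes
$$\frac L4\sinh^2(\nu/2)+\frac\delta4\sum_mp_m\sinh^2(\nu\tau_m/2)=\mu.$$
Hence $\nu\le8T_1\sqrt{\mu/(LT_1^2+\delta T_{\rm rms}^2)}$, and the rest of the argument is unchanged. ∎
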